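\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,mathtools,enumitem}
\usepackage[colorlinks]{hyperref}
\allowdisplaybreaks
\renewcommand{\thesection}{\Roman{section}}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\def\bw{\bm{w}}
\def\bz{\bm{z}}
\def\by{\bm{y}}
\def\bv{\bm{v}}
\def\bG{\bm{G}}
\def\bxi{\bm{\xi}}
\def\beps{\bm{\varepsilon}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\err{\mathcal{E}}
\def\cA{\mathcal{A}}
\def\cO{\mathcal{O}}
\def\sD{\mathsf{D}}
\def\sG{\mathsf{G}}
\def\sQ{\mathsf{Q}}
\def\sM{\mathsf{M}}

\title{\bf Tight Rates and Transient Time of\\ Incremental Aggregated Gradient Methods on Streaming Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

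\begin{abstract}
This paper gives matching upper and lower bounds for the streaming incremental aggregated gradient (sIAG) method on heterogeneous data. The global objective is $\mu$-strongly convex, and the $n$ local losses have curvature in $[-\ell,L]$. Let $\kappa=L/\mu$, let $\sigma^2$ be the gradient variance, and let $T$ and $A$ be the maximum and the mean age of the buffered gradients. We show that after $K$ iterations the noise contributes
\[
\cO\left(\frac{\sigma^2(1+2A)}{\mu^2nK}\Big(1+\frac{\kappa(1+\ell/\mu)(T+1)}{K}\Big)\right)
\]
to the mean squared error of the last iterate, and we identify the exact asymptotic constant. Compared with the previous bound under the same assumptions, the leading term is smaller by a factor of order at least $\kappa^2$, and the admissible step sizes are larger by a factor of order $\kappa^3$. In the worst case over schedules of maximum age $T$, both terms are unavoidable for all non-increasing step sizes that are at most $1/(L(T+1))$ and sum to at least $1/\mu$. Consequently, sIAG reaches its statistical rate after $\Theta(\kappa T)$ iterations when the local losses are convex, but only after $\Theta(\kappa^2T)$ iterations in general. The lower bound rests on a construction in which stale gradients turn zero-mean noise into a steady drift.
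\end{abstract}

\section{INTRODUCTION}

Many learning and estimation systems fit one model to data that arrive continuously at a large number of devices. The devices see different distributions, and at any moment some of them are unreachable. A common remedy is to let a parameter server (PS) remember the last gradient of every device and step along the average of what it remembers. This removes the bias towards frequently available devices. However, each time a gradient is reused, its sampling noise is reused too.

We study this effect for the problem
\begin{equation}\label{eq:opt}
\min_{\bw\in\R^d}~F(\bw)\coloneqq\frac1n\sum_{i=1}^nF_i(\bw),\qquad F_i(\bw)\coloneqq\E_{\bxi_i\sim\mathcal D_i}[f_i(\bw;\bxi_i)],
\end{equation}
where only worker $i$ can sample from $\mathcal D_i$. The function $F$ is $\mu$-strongly convex. Each $F_i$ is $L$-smooth and may be non-convex, and no similarity between the $F_i$ is assumed. We write $\kappa=L/\mu$.

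Wang, Jin, Wai and Gu \cite{wang2023} analyzed the resulting streaming incremental aggregated gradient (sIAG) method. Suppose that the gradient variance is of order $\sigma^2$ and that no buffered gradient is older than $T\geq1$. Their main theorem bounds the mean squared error after $K$ iterations by $\cO(\kappa^2T\sigma^2/(\mu^2nK))$ plus an initialization term, for step sizes of order at most $1/(\kappa^3LT)$. They left the tightness of such bounds open, and they conjectured that linear speedup cannot hold regardless of $T$. This leads to the following questions:

\emph{How large is the error of sIAG, as a function of the conditioning and of the workers' schedule? How many iterations does it take before the linear speedup is realized?}

\medskip
\noindent\textbf{Our Contributions.} We answer both questions for the unmodified algorithm. Let $-\ell\in[-L,0]$ be a lower bound on the curvature of the $F_i$, and put $\kappa_\ell=1+\ell/\mu$. The setting of \cite{wang2023} is $\ell=L$.
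\begin{itemize}[leftmargin=*]
\item We prove a last-iterate bound whose leading term is free of $\kappa$ and depends on the \emph{mean} age $A$ of the gradients (Theorem~\ref{thm:upper}). It allows step sizes of order $1/(LT)$. The asymptotic constant is exact for every schedule that has bounded ages and a limiting mean age. With the best harmonic step size, the worst-case error is asymptotic to $(1+2A)\sigma^2/(\mu^2nK)$. This confirms the conjecture of \cite{wang2023}.
\item We prove a matching lower bound (Theorem~\ref{thm:lower}). With the best non-increasing step sizes in the range \eqref{eq:range} below, the worst-case error due to noise has order
\begin{equation}\label{eq:rate}
\frac{\sigma^2(T+1)}{\mu^2nK}+\frac{\kappa\kappa_\ell\,\sigma^2(T+1)^2}{\mu^2nK^2}.
\end{equation}
The \emph{transient time}, after which the first term dominates, is thus $\Theta(\kappa\kappa_\ell T)$. It ranges from $\kappa T$ for convex local losses to $\kappa^2T$ in the setting of \cite{wang2023}. The lower bound holds even though $F$ is quadratic, the noise is bounded and additive, and the method starts at the minimizer.
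\end{itemize}

\noindent\textbf{Related Works.} The IAG method with exact gradients is due to \cite{blatt2007}, and linear rates were proved in \cite{gurbuz2017,vanli2018,aytekin2016}. For possibly non-convex local losses, \cite{zhu2026} obtains the rate $\exp(-\Omega(K/(\kappa T)))$ without noise.

With noise, the closest result besides \cite{wang2023} concerns MIFA \cite{gu2021}, which coincides with sIAG when each worker takes one local step. Assuming that \emph{every} $F_i$ is $\mu$-strongly convex, \cite[Theorem 5.1]{gu2021} bounds the objective gap of an averaged iterate by an initialization term plus
\begin{equation}\label{eq:mifa}
\cO\left(\frac{(1+A)\sigma^2}{\mu nK}+\frac{\kappa T^2}{\mu K^2}\Big(\kappa\sigma^2+\frac1n\sum_{i=1}^n\|\nabla F_i(\bw^\star)\|^2\Big)\right).
\end{equation}
That work identified the role of the mean age and showed that the order of the first term is optimal. The second term depends on the heterogeneity and does not decrease with $n$. Theorem~\ref{thm:upper}(b) removes this term entirely, under a weaker convexity assumption. Among later works, \cite{wang2024} treats non-convex $F$ with a further source of delay, and \cite{zheng2026} proves an $\cO(1/K)$ rate for a projected method under a uniform bound on the second moments of the gradients. The methods of \cite{tyurin2023,maranjyan2025} attain optimal time complexity by collecting batches of gradients, and so differ from sIAG. We know of no earlier lower bound for sIAG of the form \eqref{eq:rate}.

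Our proofs borrow several ideas. Virtual iterates come from \cite{mania2017,stich2020}, and charging a gradient with its future step size appears in \cite{mishchenko2022}. Lemma~\ref{lem:inner} extends the three-point inequality used for convex components in \cite{aytekin2016}. Upper and lower curvature were separated in \cite{allenzhu2016}, where $L\ell/\mu^2$ enters the complexity of SVRG. The two-phase step size of Corollary~\ref{cor} is from \cite{stich2019}. A noise-induced bias underlies the lower bounds for local SGD in \cite{glasgow2022}. Our mechanism is different and resembles a ratchet driven by a traveling potential \cite{reimann2002}.

\section{STREAMING IAG METHOD}

This section recalls the method of \cite{wang2023} and fixes our measures of staleness. At iteration $t$, each worker in a set $\cA_t\subseteq[n]$ receives $\bw^t$, draws a fresh independent sample $\bxi_i^t\sim\mathcal D_i$, and overwrites its entry in the PS buffer with $\nabla f_i(\bw^t;\bxi_i^t)$. The entry of worker $i$ therefore dates from iteration $\tau_i(t)\coloneqq\max\{s\le t:i\in\cA_s\}$. As this definition requires, we take $\cA_0=[n]$. Starting from a fixed $\bw^0$ and using step sizes $\eta_t>0$, the server computes
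\begin{equation}\label{eq:siag}
\bw^{t+1}=\bw^t-\frac{\eta_t}{n}\sum_{i=1}^n\nabla f_i\big(\bw^{\tau_i(t)};\bxi_i^{\tau_i(t)}\big).
\end{equation}
The schedule $(\cA_t)$ is deterministic and otherwise arbitrary. A random schedule that is independent of the samples can be handled by conditioning on it.

\medskip
\noindent\textbf{Measures of Staleness.} Fix a horizon $K\ge1$. Sums over iterations run over $0,\dots,K-1$ unless stated otherwise. Let $T$ be an integer upper bound on the ages $t-\tau_i(t)$ for $t<K$, and define the mean age
\[
A_K\coloneqq\frac1{nK}\sum_t\sum_{i=1}^n\big(t-\tau_i(t)\big).
\]
For $i\in\cA_t$, let $k_{i,t}\le T+1$ be the number of iterations before $K$ that use the sample $\bxi_i^t$. These numbers sum to $nK$. Since $k^2=\sum_{j=0}^{k-1}(1+2j)$, we have
\begin{equation}\label{eq:age}
\sum_t\sum_{i\in\cA_t}k_{i,t}^2=nK(1+2A_K),\qquad\text{and hence}\qquad 1+2A_K\le T+1.
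\end{equation}
The \emph{mass} of a set of iterations is the sum of their step sizes. The mass that the current entry of worker $i$ has yet to receive at iteration $t$ is
\[
c_{i,t}\coloneqq\sum_{s\ge t:\ \tau_i(s)\le t}\eta_s\ \ge\ \eta_t .
\]
For $i\in\cA_t$, this is the total weight with which the sample $\bxi_i^t$ enters the run.

\section{CONVERGENCE ANALYSIS}

We work under three assumptions. Let $\bw^\star$ minimize $F$, and write $F^\star=F(\bw^\star)$ and $\err_t\coloneqq\E\|\bw^t-\bw^\star\|^2$.

\begin{assumption}\label{as:f}
The function $F$ is $\mu$-strongly convex. Each $\nabla F_i$ is $L$-Lipschitz, and each $F_i+\frac\ell2\|\cdot\|^2$ is convex, where $0\le\ell\le L$.
\end{assumption}

\begin{assumption}\label{as:noise}
For all $i$ and $\bw$, we have $\E\nabla f_i(\bw;\bxi_i)=\nabla F_i(\bw)$ and
\[
\E\|\nabla f_i(\bw;\bxi_i)-\nabla F_i(\bw)\|^2\le\sigma^2+\varsigma^2\|\bw-\bw^\star\|^2 .
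\]
\end{assumption}

\noindent Every $L$-smooth function satisfies the convexity condition with $\ell=L$. The assumptions of \cite{wang2023} are thus the case $\ell=L$, $\varsigma=\sigma$. We put
\[
\nu\coloneqq\frac{\varsigma^2}{\mu^2n},\qquad \bar a\coloneqq\frac1{20(1+\nu)L}.
\]
Informal statements in this paper treat $\nu$ as bounded, while the theorems display it.

\begin{assumption}\label{as:delay}
There are numbers $\bar a\ge a_0\ge\dots\ge a_{K-1}$ such that $c_{i,t}\le a_t$ for all $i,t$, and $a_t\ge(1-\mu\eta_t)a_{t-1}$ for $1\le t<K$.
\end{assumption}

\noindent The typical choice is $a_t=(T+1)\eta_t$. Define the discount factors $\Phi_t\coloneqq\prod_{s=t}^{K-1}(1-\mu\eta_s)$, with $\Phi_K=1$, and
\begin{gather*}
V\coloneqq\frac{\sigma^2}{n^2}\sum_t\Phi_{t+1}^2\sum_{i\in\cA_t}c_{i,t}^2,\qquad
U\coloneqq\frac{\sigma^2}{n^2}\sum_t\Phi_{t+1}\sum_{i\in\cA_t}c_{i,t}^2,\\
S\coloneqq\Phi_0\err_0+U,\qquad W\coloneqq\sum_t\Phi_{t+1}\eta_ta_t .
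\end{gather*}

The main difficulty, pointed out in \cite{wang2023}, is that $\bw^t$ is correlated with the noise still held in the buffer. We deal with it by following a sequence that receives the whole weight of each noise term at the moment the sample is drawn. For $i\in\cA_t$, let $\beps_i^t\coloneqq\nabla f_i(\bw^t;\bxi_i^t)-\nabla F_i(\bw^t)$. Set $\bz^0=\bw^0$ and
\begin{equation}\label{eq:z}
\bz^{t+1}=\bz^t-\eta_t\bG_t-\bm m_t,\qquad
\bG_t\coloneqq\frac1n\sum_{i=1}^n\nabla F_i(\bw^{\tau_i(t)}),\qquad
\bm m_t\coloneqq\frac1n\sum_{i\in\cA_t}c_{i,t}\beps_i^t .
\end{equation}
Summing \eqref{eq:siag} and \eqref{eq:z} over $t$ shows that $\bz^K=\bw^K$. Let $\mathcal F_t$ be generated by the samples drawn before iteration $t$. Then $\bz^t$ and $\bG_t$ are $\mathcal F_t$-measurable, and $\E[\bm m_t\mid\mathcal F_t]=\bm0$. With $\underline\tau(t)\coloneqq\min_i\tau_i(t)$, define
\begin{gather*}
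Z_t\coloneqq\E\|\bz^t-\bw^\star\|^2,\qquad \Delta_t\coloneqq\E F(\bz^t)-F^\star,\qquad
D_t\coloneqq\max_{\underline\tau(t)\le\tau\le t}\E\|\bw^\tau-\bz^t\|^2,\\
g_t\coloneqq\E\|\bG_t\|^2,\qquad q_t\coloneqq\E\|\bm m_t\|^2,\\
\sD\coloneqq\sum_t\Phi_{t+1}\frac{\eta_t}{a_t}D_t,\qquad
\sG\coloneqq\sum_t\Phi_{t+1}\eta_tg_t,\qquad
\sQ\coloneqq\sum_t\Phi_{t+1}q_t .
\end{gather*}
All of these quantities are finite, by induction on $t$. The first lemma compares the real and virtual iterates.

\begin{lemma}\label{lem:drift}
Under Assumptions \ref{as:f}--\ref{as:delay}, $\sD\le\frac52a_0\sG+5\sQ$.
\end{lemma}

\noindent Combining it with a descent inequality for $F(\bz^t)$ gives a closed system of inequalities for the weighted sums. No recursion with delays has to be solved.

\begin{lemma}\label{lem:energy}
Under Assumptions \ref{as:f}--\ref{as:delay},
\[
\Phi_0\err_0+\sQ\le\tfrac43S,\qquad \sG\le2LS,\qquad \sD\le7S,\qquad
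\sum_t\Phi_{t+1}^2q_t\le V+7\nu La_{K-1}S .
\]
\end{lemma}

\noindent The third lemma treats the inner product. Its free parameter lets us pay for staleness through $\sqrt{L(\mu+\ell)}$ instead of $L$.

\begin{lemma}\label{lem:inner}
Under Assumptions \ref{as:f} and \ref{as:noise}, for every $\theta\in(0,1]$,
\[
2\,\E\langle\bz^t-\bw^\star,\bG_t\rangle\ge2\Delta_t+\mu Z_t-\theta(\mu+2\ell)Z_t-\frac{L+2\ell}{\theta}D_t .
\]
\end{lemma}

\noindent The lemmas are proved in Appendices \ref{ap:drift}--\ref{ap:inner}. To test the sharpness of the resulting bound, we use the \emph{location problem}
\begin{equation}\label{eq:loc}
f_i(\bw;\bxi_i)=\tfrac\mu2\|\bw\|^2-\langle\bxi_i,\bw\rangle,\qquad \E\|\bxi_i-\E\bxi_i\|^2=\sigma^2,
\end{equation}
in which the means $\E\bxi_i$ are arbitrary. We also define the weighted average $\hat\bw^K\coloneqq\frac{\mu}{1-\Phi_0}\sum_t\Phi_{t+1}\eta_t\bw^t$. Its weights sum to one because $\mu\eta_t\Phi_{t+1}=\Phi_{t+1}-\Phi_t$.

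\begin{proposition}\label{prop}
Let Assumptions \ref{as:f}--\ref{as:delay} hold, and let $\delta\coloneqq(1+\nu)La_{K-1}+L(\mu+\ell)W$. Then
\begin{equation}\label{eq:master}
\sqrt{\err_K}-\sqrt{\Phi_0^2\err_0+V}\ \le\ 9\sqrt{\delta S}.
\end{equation}
For problem \eqref{eq:loc}, the same bound holds for the absolute value of the left-hand side. If $\ell=0$, then $\err_K\le3S$ and $\E F(\hat\bw^K)-F^\star\le5\mu S/(1-\Phi_0)$.
\end{proposition}

\noindent The proof is in Appendix~\ref{ap:prop}. Specializing to the harmonic step sizes of \cite{wang2023} gives our first main result.

\begin{theorem}\label{thm:upper}
Let Assumptions \ref{as:f} and \ref{as:noise} hold. Let $\eta_t=b/(\mu(t+\gamma))$ with $b\ge1$ and
\begin{equation}\label{eq:gamma}
\gamma\ge20\,b\,(1+\nu)\,\kappa\,(T+1).
\end{equation}
Define
\[
R_K\coloneqq\frac{b^2\sigma^2(1+2A_K)}{\mu^2n(K+\gamma)}+\Big(\frac{\gamma}{K+\gamma}\Big)^b\err_0,\qquad
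\bar\delta_K\coloneqq\frac{b^2\kappa(\kappa_\ell+1+\nu)(T+1)}{K+\gamma}.
\]
\begin{enumerate}[label={\rm(\alph*)},leftmargin=*]
\item If $b\ge2$, then $\err_K\le\big(1+9\sqrt{\bar\delta_K}\big)^2R_K$.
\item If $b\ge2$ and $\ell=0$, then $\err_K\le3R_K$. If also $K\ge\gamma$, then $\E F(\hat\bw^K)-F^\star\le7\mu R_K$.
\item If the ages never exceed $T$ and $A_K\to A$, then
\[
\limsup_{K\to\infty}K\err_K\le\frac{b^2}{2b-1}\cdot\frac{(1+2A)\sigma^2}{\mu^2n}.
\]
For problem \eqref{eq:loc} and every such schedule, $K\err_K$ converges to the right-hand side.
\end{enumerate}
In {\rm(a)} and {\rm(b)}, condition \eqref{eq:gamma} may be replaced by the weaker condition
\begin{equation}\label{eq:grow}
k_{i,t}\le\frac{t+\gamma}{20\,b\,(1+\nu)\,\kappa}\qquad\text{for all }t<K\text{ and }i\in\cA_t .
\end{equation}
\end{theorem}

\noindent If the horizon is known in advance, the initial error can be made to decay geometrically.

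\begin{corollary}\label{cor}
Let Assumptions \ref{as:f} and \ref{as:noise} hold. Let $\gamma=40(1+\nu)\kappa(T+1)$ and $\eta_t=2/\big(\mu(\gamma+\max\{0,t-\lfloor K/2\rfloor\})\big)$. Then, with an absolute implied constant,
\[
\err_K=\cO\left(\frac{\sigma^2(1+2A_K)}{\mu^2nK}\Big(1+\frac{\kappa\kappa_\ell(T+1)}K\Big)+\kappa_\ell\,e^{-K/\gamma}\err_0\right).
\]
\end{corollary}

\noindent Both results are proved in Appendix~\ref{ap:upper}. We compare them with the earlier bounds.

{\sf(A)} For $T\ge1$, the hypotheses of \cite[Theorem 1]{wang2023} entail $b>4$ and $\gamma\ge160b^2\kappa^2(10\kappa^2+\nu)T$. The bound proved there is at least
\[
\frac{160\,b^2\kappa^2T\sigma^2}{\mu^2n(K+\gamma)}+\Big(\frac\gamma{K+\gamma}\Big)^2\err_0 .
\]
For those parameters, \eqref{eq:gamma} holds and $\bar\delta_K\le1/80$, so part (a) gives $\err_K\le5R_K$. For the same run of the algorithm, our noise term is therefore smaller by a factor of at least $16\kappa^2(T+1)/(1+2A_K)$. In addition, $\gamma$ may be lowered from order $\kappa^4T$ to order $\kappa T$.

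{\sf(B)} For convex local losses, part (b) retains only the first term of \eqref{eq:mifa}. Under \eqref{eq:grow}, the ages may grow linearly in $t$, and neither $T$ nor the heterogeneity appears in the bound. The admissible rate of growth has order $1/\kappa$, against $1/\kappa^{3/2}$ in \cite{gu2021}.

{\sf(C)} Under \eqref{eq:gamma}, we have $\bar\delta_K\le b/20+b^2\kappa\kappa_\ell(T+1)/K$. By \eqref{eq:age}, for fixed $b$ the noise term in part (a) is at most a constant times \eqref{eq:rate}.

\section{LOWER BOUND}

We now show that both terms of \eqref{eq:rate} are necessary, and that no other decay profile of the step size avoids them. We consider all sequences such that
\begin{equation}\label{eq:range}
\frac1{L(T+1)}\ge\eta_0\ge\eta_1\ge\dots\ge\eta_{K-1}>0,\qquad \sum_t\eta_t\ge\frac1\mu .
\end{equation}
If the last inequality fails, then even exact gradient descent on $\frac\mu2\|\bw\|^2$ keeps a constant fraction of its initial error. When $K\ge\gamma$, the range \eqref{eq:range} contains the step sizes of Corollary~\ref{cor}, and those of Theorem~\ref{thm:upper}(a) under \eqref{eq:gamma}.

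\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ with the following property. Let $n\ge4$, $T\ge1$, $0<\mu\le L$, $0\le\ell\le L$ and $\sigma>0$, and let the step sizes satisfy \eqref{eq:range}. Then there are a problem satisfying Assumptions \ref{as:f} and \ref{as:noise} with $\varsigma=0$, and a deterministic schedule with ages at most $T$, such that sIAG started at $\bw^0=\bw^\star$ has
\[
\err_K\ge\frac1C\cdot\frac{\sigma^2(T+1)}{\mu^2nK}\Big(1+\frac{\kappa\kappa_\ell(T+1)}{K}\Big).
\]
In this problem $F$ is quadratic, the noise is additive and bounded, and every $f_i(\cdot\,;\bxi_i)$ is $L$-smooth.
\end{theorem}

\noindent The proof is in Appendix~\ref{ap:lower}. Its idea is as follows. In high dimension, each new sample moves a fresh block of coordinates, and it does so gradually while it stays in the buffer. A smooth function of the iterate can therefore detect that some samples have been only half applied. We use this signal to switch on three sinusoidal perturbations of the local losses. The perturbations sum to zero, so they leave $F$ unchanged. If one of the three is refreshed while the signal is on, they no longer cancel in the buffer. A suitable refresh order makes the residual force always point the same way, along a direction of curvature $\mu$.

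Theorem~\ref{thm:lower} concerns sIAG and is not a bound for all algorithms. In particular, monotonicity cannot be dropped from \eqref{eq:range}. A server that moves only once every $T+1$ iterations runs synchronous mini-batch SGD, whose error has no such second term. That term is thus the cost of updating while the buffer is stale.

\section{WORKED EXAMPLES}

Theorem~\ref{thm:upper}(c) lets us compare worker selection schemes in closed form, without simulation. We take $b=1$, which minimizes $b^2/(2b-1)$. On problem \eqref{eq:loc}, the asymptotic speedup over SGD with one sample of variance $\sigma^2$ per iteration is then exactly $n/(1+2A)$.

\emph{Periodic workers.} If worker $i$ is active once every $p_i$ iterations, then $1+2A=\frac1n\sum_ip_i$ by \eqref{eq:age}. The error is asymptotic to $\frac{\sigma^2}{\mu^2n^2}\sum_i p_i/K$. This is also the asymptotic risk of estimating $\bw^\star$ from the $n$ local sample means, so no statistical efficiency is lost. The cyclic scheme has $p_i=n$ and a speedup of exactly one, in agreement with the experiments in \cite{wang2023}.

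\emph{One straggler.} Let one worker have period $n$, and let the others always be active. Then $T=n-1$, and a bound proportional to $(1+T)/n$ shows no speedup. However, $1+2A<2$, so the true speedup exceeds $n/2$.

\emph{Bursty workers.} Let each worker alternate between $p$ active and $p$ idle iterations. Then $1+2A=\big(p-1+(p+1)^2\big)/(2p)=(p+3)/2$. The server receives $n/2$ samples per iteration on average for every $p$, yet the speedup is $2n/(p+3)$. The sampling rate alone therefore does not determine the speedup.

\section{CONCLUSION}

We determined the worst-case error that sampling noise causes in the sIAG method on strongly convex problems. The leading term is governed by the mean age of the buffer and has an explicit, exact constant. The second term reflects the non-convexity of the local losses and sets the transient time at $\Theta(\kappa(1+\ell/\mu)T)$. Our hard instance has a dimension that grows with $n$ and $K$, and its schedule is tailored to the step sizes. We leave open whether the transient is shorter in fixed dimension or under periodic schedules. We also do not claim that the dependence on $\nu$ is optimal.

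\begin{thebibliography}{99}\small
\bibitem{wang2023} X.~Wang, C.~Jin, H.-T.~Wai, and Y.~Gu, ``Linear speedup of incremental aggregated gradient methods on streaming data,'' arXiv:2309.04980, 2023.
\bibitem{blatt2007} D.~Blatt, A.~O.~Hero, and H.~Gauchman, ``A convergent incremental gradient method with a constant step size,'' \emph{SIAM J. Optim.}, vol.~18, 2007.
\bibitem{gurbuz2017} M.~G\"urb\"uzbalaban, A.~Ozdaglar, and P.~A.~Parrilo, ``On the convergence rate of incremental aggregated gradient algorithms,'' \emph{SIAM J. Optim.}, vol.~27, 2017.
\bibitem{vanli2018} N.~D.~Vanli, M.~G\"urb\"uzbalaban, and A.~Ozdaglar, ``Global convergence rate of proximal incremental aggregated gradient methods,'' \emph{SIAM J. Optim.}, vol.~28, 2018.
\bibitem{aytekin2016} A.~Aytekin, H.~R.~Feyzmahdavian, and M.~Johansson, ``Analysis and implementation of an asynchronous optimization algorithm for the parameter server,'' arXiv:1610.05507, 2016.
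\bibitem{zhu2026} F.~Zhu, R.~W.~Heath Jr., and A.~Mitra, ``A short and unified convergence analysis of the SAG, SAGA, and IAG algorithms,'' arXiv:2602.05304, 2026.
\bibitem{gu2021} X.~Gu, K.~Huang, J.~Zhang, and L.~Huang, ``Fast federated learning in the presence of arbitrary device unavailability,'' in \emph{NeurIPS}, 2021; arXiv:2106.04159.
\bibitem{wang2024} X.~Wang, Y.~Sun, H.-T.~Wai, and J.~Zhang, ``Dual-delayed asynchronous SGD for arbitrarily heterogeneous data,'' arXiv:2405.16966, 2024.
\bibitem{zheng2026} X.~Zheng, T.~Javidi, and B.~Touri, ``Convex and non-convex federated learning with stale stochastic gradients: Diminishing step size is all you need,'' arXiv:2603.02639, 2026.
\bibitem{tyurin2023} A.~Tyurin and P.~Richt\'arik, ``Optimal time complexities of parallel stochastic optimization methods under a fixed computation model,'' in \emph{NeurIPS}, 2023.
\bibitem{maranjyan2025} A.~Maranjyan and P.~Richt\'arik, ``Ringleader ASGD: The first asynchronous SGD with optimal time complexity under data heterogeneity,'' arXiv:2509.22860, 2025.
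\bibitem{mania2017} H.~Mania, X.~Pan, D.~Papailiopoulos, B.~Recht, K.~Ramchandran, and M.~I.~Jordan, ``Perturbed iterate analysis for asynchronous stochastic optimization,'' \emph{SIAM J. Optim.}, vol.~27, 2017.
\bibitem{stich2020} S.~U.~Stich and S.~P.~Karimireddy, ``The error-feedback framework: SGD with delayed gradients,'' \emph{J. Mach. Learn. Res.}, vol.~21, 2020.
\bibitem{mishchenko2022} K.~Mishchenko, F.~Bach, M.~Even, and B.~Woodworth, ``Asynchronous SGD beats minibatch SGD under arbitrary delays,'' in \emph{NeurIPS}, 2022.
\bibitem{allenzhu2016} Z.~Allen-Zhu and Y.~Yuan, ``Improved SVRG for non-strongly-convex or sum-of-non-convex objectives,'' in \emph{ICML}, 2016.
\bibitem{stich2019} S.~U.~Stich, ``Unified optimal analysis of the (stochastic) gradient method,'' arXiv:1907.04232, 2019.
\bibitem{glasgow2022} M.~Glasgow, H.~Yuan, and T.~Ma, ``Sharp bounds for federated averaging (local SGD) and continuous perspective,'' in \emph{AISTATS}, 2022.
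\bibitem{reimann2002} P.~Reimann, ``Brownian motors: Noisy transport far from equilibrium,'' \emph{Phys. Rep.}, vol.~361, 2002.
\end{thebibliography}

\appendix
\section{Missing Proofs}

We translate the problem so that $\bw^\star=\bm0$. The noise vectors $\beps_j^s$ are pairwise orthogonal in mean square, since they are martingale differences in $s$ and are conditionally independent across workers. In particular, $q_s=n^{-2}\sum_{j\in\cA_s}c_{j,s}^2\E\|\beps_j^s\|^2$. Assumption~\ref{as:delay} gives
\begin{equation}\label{eq:basic}
\mu\eta_t\le L\eta_t\le La_t\le\tfrac1{20},\qquad
\Phi_{s+1}a_s\le\Phi_{t+1}a_t\le a_{K-1}\quad(s\le t<K).
\end{equation}

\subsection{Proof of Lemma \ref{lem:drift}}\label{ap:drift}

Let $\underline\tau(t)\le\tau\le t$. Unrolling \eqref{eq:siag} and \eqref{eq:z} gives
\[
\bw^\tau-\bz^t=\sum_{s=\tau}^{t-1}\eta_s\bG_s+\frac1n\sum_{s<t}\sum_{j\in\cA_s}\Big(\sum_{r\ge\tau:\ \tau_j(r)=s}\eta_r\Big)\beps_j^s .
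\]
Let $e_{j,s}$ be the last iteration before $K$ that uses $\bxi_j^s$. The coefficient in parentheses is deterministic, lies in $[0,c_{j,s}]$, and vanishes unless $e_{j,s}\ge\underline\tau(t)$. Also, one buffer entry is used throughout $[\underline\tau(t),t]$, so this interval has mass at most $a_0$. The Cauchy--Schwarz inequality and orthogonality yield
\begin{equation}\label{eq:Dt}
D_t\le2a_0\sum_{s=\underline\tau(t)}^{t-1}\eta_sg_s+\frac2{n^2}\sum_{s<t}\ \sum_{j\in\cA_s:\ e_{j,s}\ge\underline\tau(t)}c_{j,s}^2\,\E\|\beps_j^s\|^2 .
\end{equation}

We next find the iterations $t$ at which a given term occurs. The set $I_s\coloneqq\{t:s\le t<K,\ \underline\tau(t)\le s\}$ is the longest of the $n$ intervals $\{t:s\le t<K,\ \tau_i(t)\le s\}$. Its mass is therefore $\max_ic_{i,s}\le a_s$. The term $g_s$ occurs in \eqref{eq:Dt} only for $t\in I_s$. The term indexed by $(j,s)$ occurs only for $t\in[s,e_{j,s}]\cup I_{e_{j,s}}$. This is an interval starting at $s$, with mass at most $c_{j,s}+a_{e_{j,s}}\le2a_s$.

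For $t$ in either interval, $\Phi_{s+1}/\Phi_{t+1}\ge1-2\mu a_s\ge0.9$, and then $a_t\ge0.9a_s$ by \eqref{eq:basic}. Hence $\Phi_{t+1}/a_t\le\frac54\Phi_{s+1}/a_s$. The sum of $\Phi_{t+1}\eta_t/a_t$ is thus at most $\frac54\Phi_{s+1}$ over the first interval and at most $\frac52\Phi_{s+1}$ over the second. Multiplying \eqref{eq:Dt} by $\Phi_{t+1}\eta_t/a_t$ and summing over $t$ proves the lemma. \qed

\subsection{Proof of Lemma \ref{lem:energy}}\label{ap:energy}

Put $X\coloneqq\Phi_0\err_0+\sQ$, and note that $\sum_t\Phi_{t+1}\eta_tD_t\le a_0\sD$.

\smallskip\noindent\underline{i) Bounding $\sG$ and $\sD$:}
Smoothness of $F$ and $\E[\bm m_t\mid\mathcal F_t]=\bm0$ give
\[
\Delta_{t+1}\le\Delta_t-\eta_t\E\langle\nabla F(\bz^t),\bG_t\rangle+\tfrac L2(\eta_t^2g_t+q_t).
\]
We use the identity $2\langle\nabla F(\bz^t),\bG_t\rangle=\|\nabla F(\bz^t)\|^2+\|\bG_t\|^2-\|\bG_t-\nabla F(\bz^t)\|^2$. Strong convexity gives $\E\|\nabla F(\bz^t)\|^2\ge2\mu\Delta_t$, and smoothness of the $F_i$ gives
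\begin{equation}\label{eq:stale}
\E\|\bG_t-\nabla F(\bz^t)\|^2\le L^2D_t .
\end{equation}
Therefore
\[
\Delta_{t+1}\le(1-\mu\eta_t)\Delta_t-\tfrac{19}{40}\eta_tg_t+\tfrac{L^2}2\eta_tD_t+\tfrac L2q_t .
\]
Multiply by $2\Phi_{t+1}$ and sum over $t$. Since $\Delta_K\ge0$ and $2\Delta_0\le L\err_0$, we obtain $\frac{19}{20}\sG\le L(X+\frac1{20}\sD)$. Lemma~\ref{lem:drift} gives $\sD\le\sG/(8L)+5X$. These two inequalities imply
\begin{equation}\label{eq:GD}
\sG\le\tfrac43LX,\qquad \sD\le\tfrac{31}6X .
\end{equation}

\noindent\underline{ii) Bounding the state-dependent noise:}
Since $\mu\|\bz^t\|\le\|\nabla F(\bz^t)\|$, we have
\[
\mu\|\bw^{\tau_i(t)}\|\le\|\bG_t\|+\|\bG_t-\nabla F(\bz^t)\|+L\|\bw^{\tau_i(t)}-\bz^t\| .
\]
By \eqref{eq:stale} and Minkowski's inequality, $\mu^2\err_{\tau_i(t)}\le2g_t+8L^2D_t$. Hence
\[
\sM\coloneqq\frac{\mu^2}n\sum_t\Phi_{t+1}\eta_t\sum_{i=1}^n\err_{\tau_i(t)}\le2\sG+\tfrac25L\sD\le5LX .
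\]
For $j\in\cA_s$, we have $c_{j,s}=\sum_{t:\tau_j(t)=s}\eta_t$. Since $\Phi_t$ is non-decreasing in $t$, it follows that
\[
\frac{\mu^2}n\sum_s\Phi_{s+1}\sum_{j\in\cA_s}c_{j,s}\err_s\le\sM .
\]
Assumption~\ref{as:noise} and $c_{j,s}\le a_s$ give
\[
q_s\le\frac{\sigma^2}{n^2}\sum_{j\in\cA_s}c_{j,s}^2+\nu a_s\,\frac{\mu^2}n\sum_{j\in\cA_s}c_{j,s}\err_s .
\]
We sum this inequality with the weights $\Phi_{s+1}$, and then with the weights $\Phi_{s+1}^2$. Using \eqref{eq:basic}, we get
\[
\sQ\le U+\nu a_0\sM\le U+X/4,\qquad \sum_s\Phi_{s+1}^2q_s\le V+\nu a_{K-1}\sM .
\]
The first inequality gives $X\le S+X/4$, that is, $X\le\frac43S$. Substituting this into \eqref{eq:GD} and into $\sM\le5LX$ proves the remaining claims. \qed

\subsection{Proof of Lemma \ref{lem:inner}}\label{ap:inner}

Write $\bz=\bz^t$, $\by=(1-\theta)\bz$ and $\bv=\bw^{\tau_i(t)}$. Assumption~\ref{as:f} gives
\begin{align*}
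F_i(\bz)&\le F_i(\bv)+\langle\nabla F_i(\bv),\bz-\bv\rangle+\tfrac L2\|\bz-\bv\|^2,\\
F_i(\by)&\ge F_i(\bv)+\langle\nabla F_i(\bv),\by-\bv\rangle-\tfrac\ell2\|\by-\bv\|^2 .
\end{align*}
Subtracting and using $\|\by-\bv\|^2\le2\theta^2\|\bz\|^2+2\|\bz-\bv\|^2$, we obtain
\[
\theta\langle\bz,\nabla F_i(\bv)\rangle\ge F_i(\bz)-F_i(\by)-\ell\theta^2\|\bz\|^2-\big(\tfrac L2+\ell\big)\|\bz-\bv\|^2 .
\]
Average over $i$, and apply strong convexity in the form
\[
F(\bz)-F(\by)\ge\theta\big(F(\bz)-F^\star\big)+\tfrac\mu2\theta(1-\theta)\|\bz\|^2 .
\]
Multiplying by $2/\theta$ and taking expectations finishes the proof. \qed

\subsection{Proof of Proposition \ref{prop}}\label{ap:prop}

By \eqref{eq:z},
\begin{equation}\label{eq:Z}
Z_{t+1}=Z_t-2\eta_t\E\langle\bz^t,\bG_t\rangle+\eta_t^2g_t+q_t .
\end{equation}

\noindent\underline{i) General bound:}
For $u,v\ge0$, we have $\inf_{0<\theta\le1}(\theta u+v/\theta)\le2\sqrt{uv}+v$. For positive $u,v$ this follows by taking $\theta=\min\{1,\sqrt{v/u}\}$, and the other cases are immediate. We apply this to Lemma~\ref{lem:inner}, together with $2\Delta_t\ge\mu Z_t$, $L+2\ell\le3L$ and $\mu+2\ell\le2(\mu+\ell)$. Then \eqref{eq:Z} gives
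\[
Z_{t+1}\le(1-\mu\eta_t)^2Z_t+2\eta_t\sqrt{6L(\mu+\ell)Z_tD_t}+r_t,\qquad r_t\coloneqq3L\eta_tD_t+\eta_t^2g_t+q_t .
\]
Let $Y_t\coloneqq\Phi_t\sqrt{Z_t}$ and $B_t\coloneqq\frac{20}{19}\Phi_{t+1}\eta_t\sqrt{6L(\mu+\ell)D_t}$. As $\Phi_{t+1}\le\frac{20}{19}\Phi_t$, we have $Y_{t+1}^2\le(Y_t+B_t)^2+\Phi_{t+1}^2r_t$. The inequality $\sqrt{(u+v)^2+r}\le\sqrt{u^2+r}+v$ for $u,v,r\ge0$ now yields, by induction,
\[
\sqrt{\err_K}=Y_K\le\Big(\Phi_0^2\err_0+\sum_t\Phi_{t+1}^2r_t\Big)^{1/2}+\sum_tB_t .
\]
By \eqref{eq:basic} and Lemma~\ref{lem:energy},
\[
\sum_t\Phi_{t+1}^2r_t\le V+a_{K-1}(3L\sD+\sG+7\nu LS)\le V+23(1+\nu)La_{K-1}S .
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:CS}
\sum_t\Phi_{t+1}\eta_t\sqrt{D_t}\le\sqrt{W\sD}\le\sqrt{7WS},
\end{equation}
so $\sum_tB_t\le\sqrt{47L(\mu+\ell)WS}$. Finally, $\sqrt{23u}+\sqrt{47v}\le\sqrt{70(u+v)}\le9\sqrt{u+v}$, which proves \eqref{eq:master}.

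\smallskip\noindent\underline{ii) Location problem:}
Here $\nabla F(\bz)=\mu\bz$, so \eqref{eq:z} unrolls to
\[
\bw^K=\Big(\Phi_0\bw^0-\sum_t\Phi_{t+1}\bm m_t\Big)-\sum_t\Phi_{t+1}\eta_t(\bG_t-\mu\bz^t).
\]
The term in the first parentheses has mean square exactly $\Phi_0^2\err_0+V$. Each $F_i$ is $\mu$-smooth, so $\E\|\bG_t-\mu\bz^t\|^2\le\mu^2D_t$. By \eqref{eq:CS}, the last sum has root mean square at most $\mu\sqrt{7WS}\le\sqrt{7\delta S}$. The triangle inequality gives the two-sided bound.

\smallskip\noindent\underline{iii) Convex local losses:}
Take $\ell=0$ and $\theta=1/2$ in Lemma~\ref{lem:inner}. Since $\Delta_t\ge\frac\mu2Z_t$, we get $2\E\langle\bz^t,\bG_t\rangle\ge\Delta_t+\mu Z_t-2LD_t$. Insert this into \eqref{eq:Z}, multiply by $\Phi_{t+1}$, and sum. Lemma~\ref{lem:energy} gives
\[
\err_K+\sum_t\Phi_{t+1}\eta_t\Delta_t\le\Phi_0\err_0+\sQ+2La_0\sD+a_0\sG\le2.2\,S .
\]
Smoothness, Young's inequality and $\|\nabla F\|^2\le2L(F-F^\star)$ imply $F(\bw)-F^\star\le2(F(\bz)-F^\star)+L\|\bw-\bz\|^2$ for all $\bw,\bz$. Hence
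\[
\sum_t\Phi_{t+1}\eta_t\big(\E F(\bw^t)-F^\star\big)\le4.4\,S+La_0\sD\le5S .
\]
Jensen's inequality gives the bound for $\hat\bw^K$. \qed

\subsection{Proof of Theorem \ref{thm:upper} and Corollary \ref{cor}}\label{ap:upper}

\noindent\underline{i) Common estimates:}
Both step size rules satisfy $0\le1/\eta_t-1/\eta_{t-1}\le\mu/b$, with $b=2$ in the corollary. Hence $1\ge\eta_t/\eta_{t-1}\ge1-\mu\eta_t/b$. We have $c_{i,t}\le(T+1)\eta_t$ and $c_{i,t}\le k_{i,\tau_i(t)}\eta_{\tau_i(t)}\le\bar a$. The last inequality follows from \eqref{eq:grow} in the theorem, and from the choice of $\gamma$ in the corollary. Thus Assumption~\ref{as:delay} holds with $a_t=\min\{(T+1)\eta_t,\bar a\}$.

The bound on $\eta_t/\eta_{t-1}$ shows that $\Phi_{t+1}\eta_t$ is non-decreasing in $t$. If $b\ge2$, then so is $\Phi_{t+1}\eta_t^2$, because $(1-\mu\eta_t/2)^2\ge1-\mu\eta_t$. In that case, $c_{i,t}\le k_{i,t}\eta_t$ for $i\in\cA_t$ and \eqref{eq:age} give
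\begin{equation}\label{eq:UW}
U\le K\eta_{K-1}^2\,\frac{\sigma^2(1+2A_K)}n,\qquad W\le(T+1)K\eta_{K-1}^2 .
\end{equation}
Since $\Phi_0^2\err_0+V\le S$, inequality \eqref{eq:master} also implies
\begin{equation}\label{eq:simple}
\err_K\le(1+9\sqrt\delta)^2S .
\end{equation}

\noindent\underline{ii) Parts (a) and (b):}
Condition \eqref{eq:grow} at $t=0$ gives $\gamma\ge20$. Therefore $K\eta_{K-1}^2\le b^2/(\mu^2(K+\gamma))$ and $\eta_{K-1}\le b^2/(\mu(K+\gamma))$. Moreover,
\[
\Phi_0\le\exp\Big(-\sum_t\frac b{t+\gamma}\Big)\le\Big(\frac\gamma{K+\gamma}\Big)^b .
\]
By \eqref{eq:UW}, we obtain $S\le R_K$ and $\delta\le\bar\delta_K$. Part (a) now follows from \eqref{eq:simple}. Part (b) follows from Proposition~\ref{prop}, since $\Phi_0\le1/4$ when $K\ge\gamma$.

\smallskip\noindent\underline{iii) Part (c):}
Let $K\to\infty$ with all other parameters fixed. From $\Phi_{t+1}\eta_t\le\eta_{K-1}$, we get $U,W=\cO(\log K/K)$ and $\Phi_0=\cO(1/K)$. Hence $K\delta S\to0$ and $K\Phi_0^2\to0$. By Proposition~\ref{prop}, it remains to find the limit of $KV$.

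Fix $\epsilon\in(0,1)$. Uniformly over $t\ge\epsilon K$, $i\in\cA_t$ and $t\le s\le t+T$,
\[
\Phi_{t+1}c_{i,t}=(1+o(1))\,k_{i,t}\,\frac b{\mu K}\Big(\frac sK\Big)^{b-1}.
\]
The terms with $t<\epsilon K$ contribute $\cO(\epsilon)$ to $KV$. We write $k_{i,t}^2=\sum_{s:\tau_i(s)=t}(1+2(s-t))$ and let $\epsilon\to0$ after $K\to\infty$. This gives
\[
KV=\frac{b^2\sigma^2}{\mu^2n}\cdot\frac1K\sum_s\Big(\frac sK\Big)^{2b-2}u_s+o(1),\qquad
u_s\coloneqq\frac1n\sum_{i=1}^n\big(1+2(s-\tau_i(s))\big).
\]
The sequence $(u_s)$ is bounded, and its Ces\`aro means tend to $1+2A$. By summation by parts, the weighted mean above tends to $(1+2A)\int_0^1x^{2b-2}dx=(1+2A)/(2b-1)$.

\smallskip\noindent\underline{iv) The corollary:}
Here $\eta_{K-1}\le4/(\mu K)$ and $\Phi_0\le(1-2/\gamma)^{\lfloor K/2\rfloor+1}\le e^{-K/\gamma}$. By \eqref{eq:UW} and $W\le\bar a/\mu$,
\[
U\le\frac{16\sigma^2(1+2A_K)}{\mu^2nK},\qquad
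\delta\le\frac1{20}+\min\Big\{\frac{16\kappa\kappa_\ell(T+1)}K,\ \frac{\kappa_\ell}{20}\Big\}.
\]
In \eqref{eq:simple}, use the first bound on $\delta$ for the term $U$ and the second for the term $\Phi_0\err_0$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{ap:lower}

Note that \eqref{eq:range} forces $K\ge\kappa(T+1)$.

\smallskip\noindent\underline{i) The first term:}
Take problem \eqref{eq:loc} with $d=1$ and $\xi_i$ uniform on $\{\pm\sigma\}$. Let all workers be active at the multiples of $T+1$ and idle otherwise. This splits the run into $\lceil K/(T+1)\rceil\le2K/(T+1)$ periods, with masses $\theta_j\le1/\mu$. Let $P_j=\prod_{j'>j}(1-\mu\theta_{j'})$. Then
\[
\err_K=\frac{\sigma^2}n\sum_j\theta_j^2P_j^2,\qquad \mu\sum_j\theta_jP_j=1-\prod_j(1-\mu\theta_j)\ge1-e^{-1}.
\]
The Cauchy--Schwarz inequality gives $\err_K\ge\sigma^2(T+1)/(6\mu^2nK)$. This proves the theorem when $K\ge\kappa\kappa_\ell(T+1)/200$.

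From now on, let $K<\kappa\kappa_\ell(T+1)/200$. It suffices to obtain the second term of \eqref{eq:rate}. We have $200<\kappa_\ell\le1+\kappa\le2\kappa$, so
\begin{equation}\label{eq:regime}
\kappa>199,\qquad K<\kappa^2(T+1)/100 .
\end{equation}

\noindent\underline{ii) A window of nearly equal step sizes:}
Let $J$ be the shortest final segment of $\{0,\dots,K-1\}$ with mass at least $1/\mu$. Its mass is at most $2/\mu$. The iterations with $\eta_t<\eta_*\coloneqq1/(2\mu K)$ have total mass at most $1/(2\mu)$. Since $\sum_{j\ge0}(4/5)^j=5$, there is $j\ge0$ such that the set
\[
I\coloneqq\{t\in J:\bar\eta\le\eta_t<\tfrac54\bar\eta\},\qquad \bar\eta\coloneqq(5/4)^j\eta_*,
\]
has mass at least $(4/5)^j/(10\mu)$. By monotonicity, $I$ is an interval. Its size $N$ satisfies
\begin{equation}\label{eq:window}
N\bar\eta^2\ge\frac1{25\mu^2K}.
\end{equation}
Together with $\bar\eta\le1/(L(T+1))$ and \eqref{eq:regime}, this gives $N\ge4(T+1)$.

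Let $p=\lceil T/2\rceil$, so that $(T+1)/3\le p\le(T+1)/2$. Cut the iterations into consecutive \emph{cycles} of length $2p$, the last of which may be shorter. Call a cycle \emph{driven} if it has full length and lies in $I$. As $N\ge8p$, there are at least $N/(2p)-2\ge N/(4p)$ driven cycles.

\smallskip\noindent\underline{iii) The problem:}
The variable is $\bw=(x,\by)$, where $x\in\R$ and $\by$ consists of $(nK)^2$ blocks $\by_j=(y_{j,1},y_{j,2})\in\R^2$. Let $\lambda=L/100$, which exceeds $\mu$ by \eqref{eq:regime}. Set
\[
F(\bw)=\frac\mu2x^2+\frac\lambda2\sum_j\big(y_{j,1}^2+5y_{j,2}^2\big),\qquad
\rho=\frac{p\bar\eta\sigma}{\sqrt2\,n},\qquad r=\rho\sqrt n .
\]
Fix a $C^\infty$ function $\psi:\R^2\to[0,1]$ that equals one on $\{\pm(s,s):1\le s\le5/4\}$ and has compact support in
\[
\Omega\coloneqq\{(u_1,u_2):|u_1|<3/2,\ 3/4<|u_2|<2\}.
\]
Fix also a $C^\infty$ function $\chi:\R\to[0,1]$ that vanishes on $(-\infty,1/16]$ and equals one on $[1/8,\infty)$. Neither function depends on any parameter. Define
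\[
H(\by)=\frac1n\sum_j\psi(\by_j/\rho)^2,\qquad \Gamma(\by)=\chi(H(\by)).
\]
We have $\|\nabla H\|^2\le4\sup\|\nabla\psi\|^2\,H/r^2$. The Hessian of $H$ is block diagonal, with norm at most $\sup\|\nabla^2(\psi^2)\|/r^2$. Since $\chi'$ and $\chi''$ vanish beyond $1/8$, there is an absolute constant $C_0\ge1$ such that $\|\nabla\Gamma\|\le C_0/r$ and $\|\nabla^2\Gamma\|\le C_0/r^2$ everywhere. For $k=1,2,3$, let
\[
h_k(\bw)=-\alpha\sin\Big(\omega x+\frac{2\pi k}3\Big)\Gamma(\by),\qquad
\alpha=\frac{\lambda r^2}{2C_0},\qquad \omega=\frac1{2r}\sqrt{\frac{\mu+\ell}\lambda}.
\]
Then $h_1+h_2+h_3=0$. The second derivative of $h_k$ in a direction $(u,\bv)$ is bounded in absolute value by
\[
\alpha C_0\big(\omega|u|+\|\bv\|/r\big)^2\le\frac{\mu+\ell}4u^2+\lambda\|\bv\|^2 .
\]
Using \eqref{eq:regime}, we conclude that the eigenvalues of $\nabla^2(F+h_k)$ lie in $[-\ell,L]$.

Form three groups $\mathcal W_1,\mathcal W_2,\mathcal W_3$ of $m=\lfloor n/4\rfloor$ workers each, so that $1/7\le m/n\le1/4$. The workers in $\mathcal W_k$ have the noiseless loss $F+h_k$. The remaining workers form the group $\mathcal W_0$, of size at least $n/4$, and have the loss $F(\bw)-\langle\bxi,\bw\rangle$. Here $\bxi$ vanishes except in one uniformly chosen block, where it equals $\pm\frac\sigma{\sqrt2}(1,1)$ with an independent uniform sign. The average of the local objectives is $F$. Assumptions \ref{as:f} and \ref{as:noise} hold with $\varsigma=0$ and $\bw^\star=\bm0$.

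\smallskip\noindent\underline{iv) The schedule:}
All workers are active at the first iteration of every cycle. In a driven cycle, one group $\mathcal W_k$ with $k\in\{1,2,3\}$ is active again $p$ iterations later. There is no other activity, so all ages are at most $2p-1\le T$.

Consider one cycle. Let $\theta'$ be the mass of its first $p$ iterations (of all its iterations, if it has fewer), let $\theta''$ be the mass of the rest, and let $\theta=\theta'+\theta''\le1/L$. Put $\zeta=m/n$ if the cycle is driven and $\zeta=0$ otherwise. For each curvature $\Lambda\in\{\mu,\lambda,5\lambda\}$ of $F$, define
\[
\vartheta_\Lambda\coloneqq\theta-\zeta\Lambda\theta'\theta''.
\]
Since $\Lambda\theta\le1/20$, we have $0.99\,\theta\le\vartheta_\Lambda\le\theta$.

The groups are chosen in advance by a deterministic recursion over the cycles, started at $\tilde x=0$. In a cycle that is not driven, replace $\tilde x$ by $(1-\mu\theta)\tilde x$. In a driven cycle, choose $k$ such that $\cos\big(\omega(1-\mu\theta')\tilde x+2\pi k/3\big)\ge1/2$, which is always possible, and update
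\begin{equation}\label{eq:xt}
\tilde x\ \leftarrow\ (1-\mu\vartheta_\mu)\tilde x+\zeta\theta''\alpha\omega\cos\big(\omega(1-\mu\theta')\tilde x+2\pi k/3\big).
\end{equation}
The schedule therefore does not depend on the samples.

\smallskip\noindent\underline{v) The trajectory:}
Let $\bw$, $\bw'$ and $\bw^+$ be the iterates at the start of a cycle, after its first part, and at its end. Let $\bar\bxi=\frac1n\sum_{i\in\mathcal W_0}\bxi_i$ collect the samples drawn at its start. In the first part the $h_k$ cancel, and the buffer average equals $\nabla F(\bw)-\bar\bxi$. In the second part, the buffer average changes by
\[
\zeta\big(\nabla F(\bw')-\nabla F(\bw)\big)-\zeta\bm\varphi,\qquad \bm\varphi\coloneqq\nabla h_k(\bw)-\nabla h_k(\bw'),
\]
where we set $\bm\varphi=\bm0$ if the cycle is not driven. A coordinate $u$ of curvature $\Lambda$ therefore obeys
\begin{equation}\label{eq:cycle}
u'=(1-\Lambda\theta')u+\theta'\bar\xi,\qquad
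u^+=(1-\Lambda\vartheta_\Lambda)u+\vartheta_\Lambda\bar\xi+\zeta\theta''\varphi,
\end{equation}
where $\bar\xi$ and $\varphi$ are the corresponding coordinates of $\bar\bxi$ and $\bm\varphi$.

Let $\mathcal C$ be the event that no two samples of the run hit the same block. There are at most $nK$ samples and $(nK)^2$ blocks, so $\mathbb P(\mathcal C)\ge1/2$. We claim that on $\mathcal C$, every driven cycle has
\begin{equation}\label{eq:force}
\bm\varphi=\big(\alpha\omega\cos(\omega x'+2\pi k/3),\ \bm0\big).
\end{equation}
Fix a driven cycle, and assume the claim for all earlier ones. Up to the iterate $\bw'$ of this cycle, the coordinates of $\by$ have then followed \eqref{eq:cycle} with $\varphi=0$. There are three kinds of blocks.
\begin{itemize}[leftmargin=*]
\item A block that has not been hit is zero at $\bw$ and $\bw'$, and $\psi(\bm0)=0$.
\item A block hit in the current cycle is zero at $\bw$. At $\bw'$ it equals $\pm\rho(s,s)$ with $s=\theta'/(p\bar\eta)\in[1,5/4]$, so it contributes $1/n$ to $H(\by')$.
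\item Consider a block hit in an earlier cycle. By monotonicity of the step sizes, that cycle had mass at least $2p\bar\eta$. At its end the block was $\pm\rho(s_1,s_2)$, with $s_1=\vartheta_\lambda/(p\bar\eta)\ge1.98$ and $0<s_2=\vartheta_{5\lambda}/(p\bar\eta)\le s_1$. Since then, its two coordinates have been multiplied by pairs of factors of the form $(1-\lambda\vartheta_\lambda,\,1-5\lambda\vartheta_{5\lambda})$ or $(1-\lambda\theta',\,1-5\lambda\theta')$. In each pair, the second factor is positive and at most the fourth power of the first, by Bernoulli's inequality and $5\vartheta_{5\lambda}\ge4\vartheta_\lambda$. At each of $\bw$ and $\bw'$, the block thus has the form $\pm\rho(s_1P_1,s_2P_2)$ with $0<P_2\le P_1^4$. If $s_1P_1<3/2$, then $P_1<0.76$ and
\[
s_2P_2\le(s_1P_1)P_1^3<1.5\cdot0.76^3<3/4 .
\]
Hence the rescaled block lies outside $\Omega$, and it contributes nothing to $H$.
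\end{itemize}
It follows that $H(\by)=0$ and $H(\by')=|\mathcal W_0|/n\ge1/4$. So $\Gamma\equiv0$ near $\by$ and $\Gamma\equiv1$ near $\by'$. This gives \eqref{eq:force} and completes the induction.

\smallskip\noindent\underline{vi) The accumulated drift:}
The coordinate $x$ receives no noise. By \eqref{eq:cycle} and \eqref{eq:force}, on $\mathcal C$ it coincides with $\tilde x$ at the end of every cycle. Each driven cycle adds at least $p\bar\eta\alpha\omega/14$ in \eqref{eq:xt}. All later cycles lie in $J$, which has mass at most $2/\mu$. Since $1-s\ge e^{-2s}$ on $[0,1/2]$, they shrink this contribution by a factor no smaller than $e^{-4}$. Therefore, on $\mathcal C$,
\[
x^K\ge\frac{e^{-4}}{56}N\bar\eta\,\alpha\omega,\qquad\text{where}\qquad
\alpha\omega=\frac{r\sqrt{\lambda(\mu+\ell)}}{4C_0}=\frac{\mu\sqrt{\kappa\kappa_\ell}}{40C_0}\cdot\frac{p\bar\eta\sigma}{\sqrt{2n}} .
\]
By \eqref{eq:window} and $p\ge(T+1)/3$, there is an absolute constant $C_1$ such that on $\mathcal C$,
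\[
x^K\ge\frac{\sqrt{\kappa\kappa_\ell}\,(T+1)\,\sigma}{C_1\,\mu K\sqrt n}.
\]
As $\mathbb P(\mathcal C)\ge1/2$, we conclude that $\err_K\ge\kappa\kappa_\ell\sigma^2(T+1)^2/(2C_1^2\mu^2nK^2)$. \qed

\end{document}
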